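# A Short Proof of Parameter Convergence for Optimistic Natural Policy Gradient in Multi-agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattathil, Zhang and Ozdaglar showed that a symmetric optimistic natural policy gradient method converges linearly in entropy-regularized monotone games, both in the policies and in the softmax parameters. Their proof obtains a rate for the policies, then one for the intermediate policies, and finally one for the parameters. We prove the theorem by adding three one-line inequalities, which show that a single Lyapunov function contracts. The only estimates we import are Pinsker's inequality and Hoeffding's lemma. The argument also improves the contraction factor and removes the number of players from the stepsize and the constants. It covers zero-sum matrix games as a special case, where it corrects a constant in the original statement.

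## 1 Introduction

Natural policy gradient (NPG) (Kakade, 2002) is a basic method of reinforcement learning, and in a game every player can run it independently. Its convergence is usually measured in the space of policies, although what a player stores and updates is a *parameter* vector. A softmax policy is unchanged when a constant is added to all of its parameters, so the policies may converge while the parameters diverge.

Pattathil, Zhang and Ozdaglar (2022), henceforth PZO, showed that this happens for vanilla NPG and proposed an optimistic variant that avoids it. Their main result is the *last-iterate linear convergence of the parameters* of this variant. They state it for zero-sum matrix games (Theorem 3.4) and then for multi-player monotone games (Theorem 5.3). Their results on function approximation and Markov games are reductions to these statements. This paper concerns the convergence theorem itself, and we do not revisit those reductions.

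**Contributions.** First, we give a short, self-contained proof of Theorem 5.3 of PZO in full. The one-step inequality for the policies contains a negative term that PZO discard. We observe that this term cancels the error in the one-step inequality for the parameters, so no policy rate is needed beforehand.

Second, the proof gives a stronger result. With stepsize $\eta$, regularization $\tau$, smoothness $L$ and $N$ players, the contraction factor improves from $1-\eta\tau/2$ to $1-\eta\tau$. The stepsize may be as large as $1/(2L+\tau)$, in place of $1/(2(N+4)L+2\tau)$.

Third, matrix games need no separate analysis. The constant printed in Theorem 3.4 of PZO uses a matrix norm that is too small, as we show by an example. We prove that theorem with the norm corrected, on its entire stepsize range.

### 1.1 Related work

**Entropy-regularized learning in games.** Apart from PZO, the closest work is that of Cen, Wei and Chi (2021), who proved linear policy convergence of the same dynamics in matrix games. PZO cite that result in the matrix case and adapt its proof in the monotone case. Ao, Cen and Chi (2022) extended it to zero-sum polymatrix games, with a stepsize governed by the degree of the interaction graph. The middle inequality in our (B.2) is a rearrangement of the one-step relation in Cen, Wei and Chi and in PZO. We derive it from the fact that a difference of two KL divergences is affine in the parameter, which is a form of the three-point identity of Chen and Teboulle (1993).

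**Last-iterate convergence of optimistic methods.** The optimistic update, and the idea of carrying its prediction error from one step to the next, go back to Popov (1980). Our (B.3) is the standard estimate of that error; see Gidel et al. (2019), Hsieh et al. (2019) and, for mirror descent, Azizian et al. (2021). Kotsalis, Lan and Li (2020) and Jiang and Mokhtari (2022) proved linear rates in Bregman distance for related methods. In the entropic setting, such bounds do not detect a constant shift of the parameters, so parameter convergence requires a further argument. For recent work on the unregularized dynamics, see Orabona (2026) and the dual-space analysis of Lazarsfeld et al. (2026). To our knowledge, the cancellation between the policy and parameter inequalities is new.

**Notation.** Let $\Delta$ be the probability simplex in $\mathbb R^n$ and $\mathcal H$ the Shannon entropy. For $v=(v^1,\dots,v^N)\in(\mathbb R^n)^N$, we write $\|v\|$ for the Euclidean norm and set
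$$
|v|_1=\Big(\sum_{i}\|v^i\|_1^2\Big)^{1/2},\qquad |v|_\infty=\Big(\sum_{i}\|v^i\|_\infty^2\Big)^{1/2}.
$$
Then $|v|_\infty\le\|v\|\le|v|_1$ and $\langle u,v\rangle\le|u|_1|v|_\infty$. For $z,w\in\Delta^N$, we put $\mathrm{KL}(z\|w)=\sum_i\mathrm{KL}(z^i\|w^i)$. Statements of PZO are quoted and numbered as in the arXiv version.

## 2 Setting & Background

**Monotone games.** Player $i\in\{1,\dots,N\}$ chooses a policy $z^i\in\Delta$ and pays a differentiable cost $f_i(z)$. The pseudo-gradient of the game is $F(z)=(\nabla_{z^i}f_i(z))_{i=1}^N$.

**Assumption 2.1.** There are constants $L,K\ge0$ such that, for all $z,w\in\Delta^N$,
$$
\langle F(z)-F(w),z-w\rangle\ge0,\qquad |F(z)-F(w)|_\infty\le L|z-w|_1,\qquad \|F(z)-F(w)\|\le K|z-w|_1 .
$$

PZO assume that $F$ is monotone and $L$-Lipschitz in the Euclidean norm, which implies Assumption 2.1 with $K=L$. We keep two constants only for the sake of matrix games.

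**Policy parameterization.** A parameter $\theta\in(\mathbb R^n)^N$ defines the profile $\sigma(\theta)\in\Delta^N$, in which player $i$ takes action $a$ with probability proportional to $e^{\theta^i(a)}$. Directly from the definition,
$$
\mathrm{KL}(z\|\sigma(\theta))=\sum_i\log\sum_a e^{\theta^i(a)}-\langle z,\theta\rangle-\sum_i\mathcal H(z^i). \tag{2.1}
$$
The next lemma restates Pinsker's inequality and Hoeffding's lemma.

**Lemma 2.2.** *If $z=\sigma(\theta)$ and $z'=\sigma(\theta')$, then*
$$
|z-z'|_1^2\le2\,\mathrm{KL}(z\|z')\le|\theta-\theta'|_\infty^2 .
$$

**Regularized game.** Fix $\tau>0$. In the regularized game, player $i$ chooses $\theta^i$ to minimize $f_i(z)-\tau\mathcal H(z^i)$, where $z=\sigma(\theta)$. Its Nash equilibrium has the familiar quantal response form (McKelvey and Palfrey, 1995).

**Lemma 2.3.** *Under Assumption 2.1, the regularized game has a unique equilibrium policy profile $z^\star$. It is characterized by $z^\star=\sigma(\theta^\star)$, where $\theta^\star:=-F(z^\star)/\tau$.*

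**Optimistic NPG.** Put $\rho=1-\eta\tau$. Starting from $\bar\theta_0=\theta_0$, the algorithm of PZO computes
$$
\bar\theta_{t+1}=\rho\,\theta_t-\eta F(\bar z_t),\qquad \theta_{t+1}=\rho\,\theta_t-\eta F(\bar z_{t+1}), \tag{2.2}
$$
where $\bar z_t=\sigma(\bar\theta_t)$. We also write $z_t=\sigma(\theta_t)$.

## 3 Optimistic NPG for Multi-player Monotone Games

We now state the convergence theorem.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $\eta>0$ satisfies $\eta\tau+4\eta^2L^2\le1$. Then, for every $\theta_0$ and every $t\ge0$,*
$$
\max\Big\{\mathrm{KL}(z^\star\|z_t),\ \tfrac12\mathrm{KL}(z^\star\|\bar z_t)\Big\}\le\rho^t\,\mathrm{KL}(z^\star\|z_0), \tag{3.1}
$$
$$
\|\theta_t-\theta^\star\|^2\le\rho^t\Big(\|\theta_0-\theta^\star\|^2+\frac{2K^2}{\tau^2}\mathrm{KL}(z^\star\|z_0)\Big). \tag{3.2}
$$
*The theorem remains true if $\|\cdot\|$ is replaced by any other norm, both here and in Assumption 2.1.*

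The stepsize condition holds whenever $\eta\le1/(2L+\tau)$, since then $2\eta L\le\rho\le1$.

The proof, given in §B.1, shows that
$$
V_t=\|\theta_t-\theta^\star\|^2+\frac{K^2}{\tau^2}\Big(2\,\mathrm{KL}(z^\star\|z_t)+|\theta_t-\bar\theta_t|_\infty^2\Big) \tag{3.3}
$$
satisfies $V_{t+1}\le\rho V_t$. There is one inequality for each of the three terms, and their error terms cancel in the sum.

To compare with the original statement, define
$$
C(M)=4\eta^2M^2\Big(1+\frac{\rho^2}{\eta\tau}\Big)\mathrm{KL}(z^\star\|z_0).
$$

**Corollary 3.2 (Theorem 5.3 of PZO).** *Let $F$ be monotone and $L$-Lipschitz in the Euclidean norm, and let $0<\eta<\frac1{2(N+4)L+2\tau}$. Then, for all $t\ge0$,*
$$
\max\{\mathrm{KL}(z^\star\|z_t),\mathrm{KL}(z^\star\|\bar z_{t+1})\}\le2(1-\eta\tau)^t\,\mathrm{KL}(z^\star\|z_0),
$$
$$
\|\theta_{t+1}-\theta^\star\|^2\le\Big(1-\frac{\eta\tau}2\Big)^t\Big(\|\theta_0-\theta^\star\|^2+\frac{2N\,C(L)}{\eta\tau}\Big).
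$$

In PZO the initial error on the right is printed with index $t$, a misprint for $0$.

**Remark 3.3 (Comparison with the earlier proof).** The proof in PZO has three stages.

1. Two lemmas on inner products of log-policies and a player-by-player estimate of a cross term give a Lyapunov function for $z_t$.
2. A second cross-term estimate, combined again with the one-step inequality, gives a rate for $\bar z_t$.
3. That rate is inserted into a perturbed recursion for $\theta_t$, which is solved with a second, explicitly time-dependent Lyapunov function.

Here the first stage reduces to the two lines (B.2) and (B.3). The second is not needed for parameter convergence, and its conclusion follows afterwards in one line. The third is replaced by the convexity of a squared norm.

## 4 Optimistic NPG for Matrix Games

A zero-sum game with cost matrix $Q\in\mathbb R^{n\times n}$ is the case $N=2$, $z=(g,h)$ and $F(z)=(Qh,-Q^\top g)$. The vector $\theta$ stacks the parameters of both players, so $\theta^\star=(-Qh^\star,Q^\top g^\star)/\tau$.

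We write $\|Q\|_\infty=\max_{a,b}|Q_{ab}|$, as do Cen, Wei and Chi (2021), from whom PZO take their stepsize condition. Let $K_Q$ be the largest Euclidean norm of a row or column of $Q$, so that $K_Q\le\sqrt n\,\|Q\|_\infty$.

**Theorem 4.1.** *If $\eta>0$ and $\eta\tau+4\eta^2\|Q\|_\infty^2\le1$, then (3.1) and (3.2) hold with $K=K_Q$. If parameter errors are measured in $|\cdot|_\infty$, then (3.2) holds with $K=\|Q\|_\infty$.*

Theorem 3.4 of PZO concerns the stepsizes
$$
0<\eta\le\min\Big\{\frac1{2\tau+2\|Q\|_\infty},\ \frac1{4\|Q\|_\infty}\Big\}, \tag{4.1}
$$
and asserts, with $M=\|Q\|_\infty$, that
$$
\|\theta_{t+1}-\theta^\star\|^2\le\Big(1-\frac{\eta\tau}2\Big)^t\Big(\|\theta_0-\theta^\star\|^2+\frac{2\,C(M)}{\eta\tau}\Big). \tag{4.2}
$$
Its proof uses $\|Qv\|\le M\|v\|_1$ and $\|Q^\top v\|\le M\|v\|_1$. These hold for all $v$ exactly when $M\ge K_Q$. We recover (4.2) for every such $M$, and in several further cases.

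**Corollary 4.2.** *Under (4.1), inequality (4.2) holds in each of the following cases:*

*(a) $M\ge K_Q/\sqrt3$ and $t\ge0$;*

*(b) $M=\|Q\|_\infty$ and $t\ge\max\{0,\frac2{\eta\tau}\log\frac n3\}$;*

*(c) $M=\|Q\|_\infty$, $t\ge0$, and parameter errors are measured in $|\cdot|_\infty$.*

Some correction of this kind is necessary.

**Proposition 4.3.** *There are a square matrix $Q$, a value $\tau>0$ and a stepsize satisfying (4.1) for which (4.2) fails with $M=\|Q\|_\infty$, $\theta_0=0$ and $t=0$.*

## 5 Concluding Remarks

Policy and parameter convergence of optimistic NPG follow together from the contraction of one Lyapunov function. The contraction argument uses the softmax map only through (2.1) and Lemma 2.2. A natural next question is whether a similar cancellation is available for general log-linear policies, whose policy class need not be convex.

## A Details and Proofs for §2

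### A.1 Proof of Lemma 2.2

All three quantities are sums over players, so we may take $N=1$. The first inequality is then Pinsker's inequality, $\|z-z'\|_1^2\le2\,\mathrm{KL}(z\|z')$ (Cover and Thomas, 2006).

For the second, Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^X-\mathbb EX\le c^2/2$ whenever $|X|\le c$. With $v=\theta'-\theta$, it gives
$$
\mathrm{KL}(z\|z')=\log\mathbb E_{a\sim z}\,e^{v(a)}-\mathbb E_{a\sim z}\,v(a)\le\tfrac12\|v\|_\infty^2 .\qquad\square
$$

### A.2 Proof of Lemma 2.3

Monotonicity, applied to profiles that differ only in block $i$, shows that $f_i$ is convex in $z^i$. Hence a positive $z^i$ is a regularized best response exactly when $\nabla_{z^i}f_i(z)+\tau\log z^i$ is a constant vector. The equilibrium profiles are therefore the fixed points of the continuous map $z\mapsto\sigma(-F(z)/\tau)$ on $\Delta^N$, and one exists by Brouwer's theorem.

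If $z$ and $w$ are both fixed points, then (2.1) gives
$$
\mathrm{KL}(z\|w)+\mathrm{KL}(w\|z)=-\tfrac1\tau\langle F(z)-F(w),z-w\rangle\le0,
$$
so $z=w$. $\square$

## B Details and Proofs for §3

### B.1 Proof of Theorem 3.1

Write $D_t=\mathrm{KL}(z^\star\|z_t)$ and $d_t=|\theta_t-\bar\theta_t|_\infty$. By (2.1), for each fixed profile $z$ the function
$$
\ell_z(\theta)=\mathrm{KL}(z^\star\|\sigma(\theta))-\mathrm{KL}(z\|\sigma(\theta))
$$
is *affine* in $\theta$, with gradient $z-z^\star$.

Fix $t$, and put $z=\bar z_{t+1}$ and $b=-F(z)/\tau$. The update (2.2) is the convex combination
$$
\theta_{t+1}=\rho\,\theta_t+\eta\tau\,b .
$$

**Parameter error.** A squared norm is convex, and $\|b-\theta^\star\|\le\frac K\tau|z-z^\star|_1$. Hence
$$
\|\theta_{t+1}-\theta^\star\|^2\le\rho\,\|\theta_t-\theta^\star\|^2+\frac{K^2}{\tau^2}\,\eta\tau\,|z-z^\star|_1^2 . \tag{B.1}
$$

**Policy error.** Monotonicity gives $\ell_z(b)-\ell_z(\theta^\star)=\langle z-z^\star,b-\theta^\star\rangle\le0$. Since $\ell_z$ is affine,
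$$
2D_{t+1}-d_{t+1}^2\ \le\ 2\ell_z(\theta_{t+1})\ \le\ 2\rho\,\ell_z(\theta_t)+2\eta\tau\,\ell_z(\theta^\star)\ \le\ \rho\big(2D_t-|z-z_t|_1^2\big)-\eta\tau\,|z-z^\star|_1^2 . \tag{B.2}
$$
The first inequality is the upper bound of Lemma 2.2 on $\mathrm{KL}(z\|z_{t+1})$. The last is its lower bound on $\mathrm{KL}(z\|z_t)$ and $\mathrm{KL}(z\|z^\star)$.

**Prediction error.** By (2.2), $d_{t+1}=\eta|F(z)-F(\bar z_t)|_\infty$, and by Lemma 2.2, $|z_t-\bar z_t|_1\le d_t$. The triangle inequality and the condition $4\eta^2L^2\le\rho$ give
$$
2d_{t+1}^2\ \le\ 2\eta^2L^2\big(|z-z_t|_1+d_t\big)^2\ \le\ \rho\big(|z-z_t|_1^2+d_t^2\big). \tag{B.3}
$$

**Summing.** Adding (B.2) and (B.3) gives
$$
2D_{t+1}+d_{t+1}^2\le\rho\,(2D_t+d_t^2)-\eta\tau\,|z-z^\star|_1^2 . \tag{B.4}
$$
Multiply this by $K^2/\tau^2$ and add (B.1). The terms in $|z-z^\star|_1^2$ cancel, leaving $V_{t+1}\le\rho V_t$ for the function (3.3). Since $d_0=0$, this proves (3.2).

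Inequality (B.4) alone gives $2D_t+d_t^2\le2\rho^tD_0$. This proves (3.1) for $z_t$. It also proves it for $\bar z_t$, because expanding the affine function $\ell_{z_t}$ at $\theta_t$ and applying Lemma 2.2 gives
$$
\mathrm{KL}(z^\star\|\bar z_t)=D_t+\langle z_t-z^\star,\bar\theta_t-\theta_t\rangle+\mathrm{KL}(z_t\|\bar z_t)\le D_t+\sqrt{2D_t}\,d_t+\tfrac12d_t^2\le2D_t+d_t^2 .
$$
The norm $\|\cdot\|$ entered only through (B.1), which holds for any norm. $\square$

### B.2 Proof of Corollary 3.2

Assumption 2.1 holds with $K=L$. The stepsize satisfies $\eta\tau\le\frac12$ and $\eta L\le\frac14$, so Theorem 3.1 applies. Both claims then follow from $\rho\le1-\eta\tau/2\le1$ and the following bound with $M=L$:
$$
\frac{2\,C(M)}{\eta\tau}=\frac{8M^2}{\tau^2}\,(1-\rho+\rho^2)\,D_0\ \ge\ \frac{6M^2}{\tau^2}\,D_0 .\qquad\square \tag{B.5}
$$

## C Details and Proofs for §4

### C.1 Proof of Theorem 4.1

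The map $F$ is linear and skew-symmetric, hence monotone. We have $\|Qv\|_\infty\le\|Q\|_\infty\|v\|_1$ and $\|Qv\|\le K_Q\|v\|_1$, and likewise for $Q^\top$. Thus Assumption 2.1 holds with $L=\|Q\|_\infty$ and $K=K_Q$. If $\|\cdot\|$ is replaced by $|\cdot|_\infty$, it holds with $K=L$. Now apply Theorem 3.1. $\square$

### C.2 Proof of Corollary 4.2

Condition (4.1) gives $\eta\tau+4\eta^2\|Q\|_\infty^2\le\frac34$, so Theorem 4.1 applies. Cases (a) and (c) follow from (B.5).

In case (b), the inequality $\rho\le(1-\eta\tau/2)e^{-\eta\tau/2}$ gives
$$
\rho^{t+1}\le(1-\eta\tau/2)^t\min\{1,3/n\}.
$$
Combine this with (3.2), $K_Q^2\le n\|Q\|_\infty^2$ and (B.5). $\square$

### C.3 Proof of Proposition 4.3

We first find a game in which the parameter error increases in the first step. Let
$$
Q=\begin{pmatrix}-5&10\\12&-21\end{pmatrix},\qquad\tau=\frac1{\log2},\qquad\theta_0=0 .
$$
For $g^\star=h^\star=(\frac23,\frac13)$ we have $F(z^\star)=(0,1,-\frac23,\frac13)$. Hence $z^\star=\sigma(-F(z^\star)/\tau)$, and $z^\star$ is the equilibrium.

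At the uniform profile $z_0$ we have $F(z_0)=\frac12(5,-9,-7,11)$, so $\langle F(z_0),F(z^\star)\rangle=-\frac13$. Since $\theta_1=-\eta F(z_0)+O(\eta^2)$,
$$
\delta:=\|\theta_1-\theta^\star\|^2-\|\theta_0-\theta^\star\|^2=\frac{2\eta}{3\tau}+O(\eta^2).
$$
Fix $\eta$ small enough that (4.1) holds and $\delta>0$.

Now replace each entry of $Q$ by a constant $m\times m$ block, so that every action has $m$ copies. Each coordinate of $\theta^\star$, $\bar\theta_t$ and $\theta_t$ is repeated $m$ times, and each probability is split equally among the copies. Therefore $\|Q\|_\infty$, $\mathrm{KL}(z^\star\|z_0)$ and $C(\|Q\|_\infty)$ are unchanged, while $\delta$ becomes $m\delta$.

At $t=0$, inequality (4.2) would require $m\delta\le2\,C(\|Q\|_\infty)/(\eta\tau)$. This fails for large $m$. $\square$
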